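# Cutoff for the moments of the Markov chain associated with a Dirichlet process on an interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long the Feigin–Tweedie chain takes to bring the first $2d$ moments of a Dirichlet process to equilibrium in total variation, when the parameter measure has a density on $[-1,1]$ which is Hölder continuous in mean. From the worst start there is a cutoff at time $cd$, with window $\sqrt d$, and the limit profile is the tail of the maximum of a Gaussian process. The constant $c$ comes from a logarithmic integral equation, and it exceeds $1$ unless the normalized parameter is the arcsine law. When the parameter has full support, no initial measure lowers $c$. For an arbitrary parameter we also give a sharp logarithmic lower bound on the time needed by $d$ linearly independent functionals, and deduce that no infinite independent family is Harris ergodic.

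## 1. Introduction

Let $\alpha$ be a finite measure on a complete separable metric space $\Xi$, and put $M=\alpha(\Xi)>0$ and $Q=\alpha/M$. Feigin and Tweedie [3] obtained the law of the Dirichlet process $P$ with parameter $\alpha$ as the invariant measure of the chain

$$P_n=(1-Y_n)\delta_{X_n}+Y_nP_{n-1},\tag{1}$$

where the $X_n\sim Q$ and $Y_n\sim\mathrm{Beta}(M,1)$ are independent. They proved that $\int g\,dP_n$ is Harris ergodic whenever $\int\log(1+|g|)\,d\alpha<\infty$, and that $P_n$ itself is not if $\alpha$ has a diffuse part. Rates for a single functional were later given by Guglielmi and Tweedie [4], Jarner and Tweedie [5] and Roberts and Rosenthal [9]. Erhardsson [1] proved positive Harris recurrence for a fixed vector of functionals, and Favaro *et al.* [2] treated a wider class of chains. These results concern a fixed number of functionals and do not determine how the convergence deteriorates as that number grows.

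Here we answer this question for the moments. Except in the last section, $\Xi=[-1,1]$ and $Q$ has a density $q$, extended by zero, which for some $0<\gamma\le1$ satisfies

$$\int|q(x+s)-q(x)|\,dx\le C|s|^\gamma\qquad(s\in\mathbb R).\tag{2}$$

This covers every Beta density on $[-1,1]$ and every density of bounded variation. Write $m(\mu)=(\int x^k\,d\mu)_{1\le k\le2d}$ and

$$D_d(n,P_0)=\|\Lambda[m(P_n)]-\Lambda[m(P)]\|,\qquad D_d(n)=\sup_{P_0}D_d(n,P_0),$$

where $\Lambda$ denotes law and $\|\cdot\|$ is the supremum over Borel sets. Since $P_n$ contains $2n$ random parameters, one might expect $d$ steps to suffice. The correct time is instead $cd$, where $c$ is the maximum on $\Xi$ of the solution $u$ of

$$u(x)=\kappa+2\int\log|x-y|\,u(y)\,\alpha(dy),\qquad\int u\,dQ=1,\tag{3}$$

the constant $\kappa$ being also unknown. Our main result, Theorem 3, states that

$$D_d(\lfloor cd+t\sqrt d\rfloor)\to\mathbb P(T>t)\qquad(t\in\mathbb R),\tag{4}$$

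with $T$ the maximum of an explicit Gaussian process. Theorem 4 shows that every initial measure needs time $(c-o(1))d$ if $Q$ has full support. Theorem 5 gives the lower bound which holds for arbitrary functionals.

We work throughout with the stick-breaking representation (Sethuraman [10]). Put $R_i=Y_1\cdots Y_i=e^{-\Gamma_i/M}$, $R_0=1$ and $w_i=R_{i-1}-R_i$. Reversing the order of the first $n$ steps in (1), we may take

$$P_n=\sum_{i\le n}w_i\delta_{X_i}+R_nP_0,\qquad P=\sum_{i\ge1}w_i\delta_{X_i}.\tag{5}$$

The points $(\Gamma_i,X_i)$ form a Poisson process with intensity $ds\,Q(dy)$. Informally, the moments resolve about $d$ atoms, but these need not be the first $d$. They are the atoms with $\Gamma_i\le d\,u(X_i)$, and the chain forgets $P_0$ once it has produced all of them.

The upper bound is a one-shot comparison in the spirit of [9], carried out by a flow as in Moser [7]. The lower bounds use polynomial tests of Chebyshev–Markov type (see Szegő [11]). Fluctuations of order $\sqrt d$ in the logarithm of a polynomial with random zeros were used by Tucci and Whiting [12] to bound the least singular value of a random Vandermonde matrix.

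In Sections 2–4, $\alpha$ is fixed, limits are taken as $d\to\infty$, and constants may depend on $\alpha$.

## 2. The equilibrium function and its fluctuations

Integrating $q(y+s)-q(y)$ over $y<x$ and using (2) gives

$$Q([x,x+s])\le Cs^\gamma.\tag{6}$$

Put $\ell(x,y)=2M\log|x-y|$ and $Kv(x)=\int\ell(x,y)v(y)\,Q(dy)$. From (6) and $\log(1+s)\le Cs^{\gamma/4}$ we get

$$\int|\ell(x,y)-\ell(x',y)|^2\,Q(dy)\le C|x-x'|^{\gamma/2},\tag{7}$$

even for complex $x,x'$. In particular $K$ is a compact operator on $C(\Xi)$. The potential theory used in the next proof can be found in Ransford [8].

**Lemma 1.** *For $f\in C(\Xi)$ and $r\in\mathbb R$, the equations*

$$v-Kv=f+\kappa,\qquad\int v\,dQ=r\tag{8}$$

*have a unique solution $(v,\kappa)\in C(\Xi)\times\mathbb R$, which is a bounded linear function of $(f,r)$. The solution $u$ of (3) is strictly positive. Its maximum $c$ is at least $1$, with equality if and only if $Q$ is the arcsine law $\lambda(dx)=dx/(\pi\sqrt{1-x^2})$.*

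*Proof.* Suppose that (8) holds with $f=0$ and $r\ge0$. If $r=0$ we may change sign to make $\kappa\ge0$. Extend $v$ to the continuous function

$$U(z)=\kappa+2\int\log|z-y|\,v(y)\,\alpha(dy)\qquad(z\in\mathbb C).$$

Then $\liminf_{z\to\infty}U(z)\ge0$ and $\Delta U=4\pi U\alpha$. For $\epsilon>0$, the function $U$ is superharmonic on the bounded open set $\{U<-\epsilon\}$ and equals $-\epsilon$ on its boundary, so that set is empty. Thus $U\ge0$. If $r=0$, it follows that $v=0$ $Q$-a.e., and then $v\equiv\kappa=0$. The Fredholm alternative now gives the first assertion.

Take $r=1$. Off $\Xi$ the function $U$ is harmonic, non-negative and unbounded, hence positive. Given $x\in\Xi$, let $H$ be harmonic in the disc $|z-x|<\rho$ with boundary values $U$. Then $H(x)>0$, and $U\le H$ by subharmonicity. Jensen's formula, Harnack's inequality and (6) give

$$H(x)-u(x)\le2H(x)\int_{|y-x|<\rho}\log\frac{\rho}{|y-x|}\cdot\frac{\rho+|y-x|}{\rho-|y-x|}\,\alpha(dy)\le C\rho^\gamma H(x).$$

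Taking $\rho$ small shows that $u(x)>0$.

Clearly $c\ge1$. Since $\int\log|x-y|\,\lambda(dy)=-\log2$ on $\Xi$, we have $u\equiv1$ when $Q=\lambda$. Conversely, if $c=1$ then $u=1$ $Q$-a.e. Integrating (3) against $Q$ and against $\lambda$ then gives $\iint\log|x-y|\,dQ\,dQ\ge-\log2$. Among probability measures on $\Xi$ this double integral is maximized only by $\lambda$, with value $-\log2$. Hence $Q=\lambda$. ∎

We can now define $T$. Let $W$ be Gaussian white noise on $(0,\infty)\times\Xi$ with control measure $ds\,Q(dy)$, and set

$$\nu=\int_{s\le u(y)}dW,\qquad F(x)=\int_{s\le u(y)}\ell(x,y)\,dW,\qquad\theta=\int_{s\le c}dW.$$

By (7), $F$ has a continuous version. Let $Z$ solve (8) with $(f,r)=(F,-\nu)$, and put

$$\Xi_0=\{x:u(x)=c\},\qquad T=\theta+\max_{\Xi_0}Z.\tag{9}$$

To connect these objects with (5), let $\eta=d^{-3/\gamma}$. For a finite set $S$ of indices define

$$\Omega_S(x)=\prod_{i\in S}\max(|x-X_i|,\eta)^2.$$

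For continuous $h\ge0$ define $S(h)=\{i:\Gamma_i\le h(X_i)\}$, $\Phi_h=M\log\Omega_{S(h)}$ and

$$E_h=d^{-1/2}\Big(|S(h)|-\int h\,dQ,\ \Phi_h-Kh\Big)\in\mathbb R\times C(\Xi).$$

Write $(\nu_d,F_d)=E_{du}$ and $\theta_d=d^{-1/2}(\#\{i:\Gamma_i\le cd\}-cd)$.

**Lemma 2.** *Let $h_d,h_d'$ be deterministic continuous functions with values in $[0,Cd]$.*

(i) *The sequence $E_{h_d}$ is tight.*

(ii) *If $\|h_d-h_d'\|_\infty=O(\sqrt d)$, then $E_{h_d}-E_{h_d'}\to0$ in probability.*

(iii) *$(\nu_d,F_d,\theta_d)$ converges in law to $(\nu,F,\theta)$.*

*Proof.* Put $\ell_d(x,y)=2M\log\max(|x-y|,\eta)$. Let $B$ be a region of $(0,\infty)\times\Xi$ whose section at each $y$ has length at most $Cd$. Let $J(x)$ be $d^{-1/2}$ times the compensated Poisson integral of $\ell_d(x,\cdot)$ over $B$. With $f=\ell_d(x,\cdot)-\ell_d(x',\cdot)$, Rosenthal's inequality for Poisson integrals gives

$$\mathbb E|J(x)-J(x')|^{2p}\le C_p\Big[\Big(\int f^2dQ\Big)^p+d^{1-p}\|f\|_\infty^{2p}\Big].$$

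The bound (7) also holds for $\ell_d$, and $\|f\|_\infty\le C\min(\log d,|x-x'|/\eta)$. For a large fixed $p$ the right side is therefore at most $C|x-x'|^2$. The variance of $J(x)$ is bounded, so Kolmogorov's criterion makes $J$ tight in $C(\Xi)$.

By (6), replacing $\ell_d$ by $\ell$ in the compensator changes it by $O(d\eta^\gamma)=o(1)$. The first coordinate of $E_h$ is a normalized Poisson variable, and (i) follows. For (ii), apply the same argument to the two regions between the graphs, where the variances are $O(d^{-1/2})$. For (iii), the covariances converge to those of $(\nu,F,\theta)$, and the cumulants of order $k\ge3$ are $O(d^{1-k/2}\log^kd)$. ∎

Let $(Z_d,\kappa_d)$ solve (8) with $(f,r)=(F_d,-\nu_d)$, and put $T_d=\theta_d+\max_{\Xi_0}Z_d$. By Lemmas 1 and 2, $Z_d$ is tight and $T_d\to T$ in law.

**Lemma 3.** *Fix $\epsilon>0$. For large $d$, with probability at least $1-\epsilon$, there are a number $L$ and positive continuous functions $h_+,h_-$ such that*

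$$|S(h_+)|>d,\qquad|S(h_-)|<d-d^{1/4},$$

*and, for $h=h_\pm$,*

$$\|h-du-\sqrt dZ_d\|_\infty\le\epsilon\sqrt d,\qquad\|\Phi_h-h-L\|_\infty\le\epsilon\sqrt d.\tag{10}$$

*Proof.* Let $\epsilon'>0$. By tightness there is a fixed finite subset of $C(\Xi)$ which, with probability at least $1-\epsilon/2$, contains a function $v_0$ within $\epsilon'$ of $Z_d$. Put $v=v_0\pm2\epsilon'$ and $h_\pm=du+\sqrt d\,v$. Lemma 2(ii) applies to each of the finitely many candidates for $h_\pm$. With $\kappa$ as in (3), it yields

$$|S(h)|=d+\sqrt d\int(v-Z_d)\,dQ+o_{\mathbb P}(\sqrt d),$$

$$\Phi_h-h=-d\kappa-\sqrt d\,\kappa_d+\sqrt d\,(K-I)(v-Z_d)+o_{\mathbb P}(\sqrt d).$$

We have $\|v-Z_d\|_\infty\le3\epsilon'$ and $\pm\int(v-Z_d)\,dQ\ge\epsilon'$. It remains to take $L=-d\kappa-\sqrt d\,\kappa_d$ and $\epsilon'$ small. ∎

With probability tending to one, for all distinct $i,j\le2cd$,

$$|X_i-X_j|\ge\eta,\qquad|M\log w_i+\Gamma_i|\le C\log d,\qquad|\Gamma_i-i|\le d^{2/3}.\tag{11}$$

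The first bound follows from (6). The second holds when all the exponential variables $\Gamma_i-\Gamma_{i-1}$ lie in $[d^{-2},2\log d]$, and the third follows from Kolmogorov's inequality.

Under (10) and (11), for large $d$, the set $S=S(h)$ contains only indices below $2cd$, and

$$M\log\big(w_i\Omega_S(X_i)\big)\ \begin{cases}\ge L-2\epsilon\sqrt d&(i\in S),\\ \le L+2\epsilon\sqrt d&(i\notin S,\ i\le2cd).\end{cases}\tag{12}$$

These two inequalities lead to the upper and the lower bound respectively.

## 3. The cutoff and its profile

We first give a condition under which small movements of the atoms can absorb any change of $P_0$. Put $a_i=w_i/R_n$ and $b_i=\log a_i$. Call $z=(b_1,\dots,b_n,x_1,\dots,x_n)$ *good* if the $x_i$ are points of $\Xi$ at mutual distances at least $\eta$, and some $S\subset\{1,\dots,n\}$ with $|S|>d$ satisfies

$$e^{b_i}\,\Omega_S(x_i)\ge e^{d^{1/4}}\max_\Xi\Omega_S\qquad(i\in S),\tag{13}$$

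where $\Omega_S$ is formed from the $x_i$.

**Lemma 4.** *Uniformly in $1\le n\le2cd$, we have $D_d(n)\le\mathbb P\big((b,X)\text{ is not good}\big)+o(1)$.*

*Proof.* The process $P$ has the form of $P_n$ in (5) with an independent random initial measure. It therefore suffices to compare the chains started at two arbitrary fixed measures $\mu_0,\mu_1$. Started at $\mu_k$, the measure $P_n$ is the normalization of $\sum_{i\le n}e^{b_i}\delta_{X_i}+\mu_k$. Let $\Psi_k(z)$ be the vector of moments of orders $0,\dots,2d$ of $\sum_{i\le n}e^{b_i}\delta_{x_i}+\mu_k$. We compare the laws of $\Psi_0(b,X)$ and $\Psi_1(b,X)$.

With $A_i=1+\sum_{i<j\le n}a_j$ we have $Y_i=A_i/A_{i-1}$. Hence $b$ has density $\prod_{i\le n}Ma_iA_i^MA_{i-1}^{-M-1}$, whose logarithm is $O(n)$-Lipschitz in the supremum norm. Partition $\mathbb R^{2n}$ into cubes of side $\delta=\eta^2$. By this Lipschitz bound and (2), averaging the density of $(b,X)$ over each cube changes its law by $O(n\delta+n\delta^\gamma)=o(1)$. The cubes containing no good point have total mass at most $\mathbb P((b,X)\text{ is not good})$. We need only compare the images of the uniform law on each remaining cube.

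Fix such a cube, a good point in it, and the corresponding set $S$. On the concentric cube of side $3\delta$ define, for $i\in S$,

$$p_i(y)=\prod_{j\in S\setminus\{i\}}\frac{y-x_j}{x_i-x_j},\qquad\sigma_i=\sum_{j\in S\setminus\{i\}}\frac1{x_i-x_j}.$$

Since $n\delta/\eta\to0$, condition (13) at the good point implies, throughout this larger cube,

$$\max_{y\in\Xi}e^{-b_i}p_i(y)^2\le3e^{-d^{1/4}},\qquad|\sigma_i|\le2n/\eta.\tag{14}$$

Put $H_i(y)=(1-2\sigma_i(y-x_i))p_i(y)^2$ and $\tilde H_i(y)=(y-x_i)p_i(y)^2$. Hermite's interpolation formula states that

$$p=\sum_{i\in S}\big(p(x_i)H_i+p'(x_i)\tilde H_i\big)$$

for every polynomial $p$ of degree less than $2|S|$. Consider the flow which fixes the coordinates outside $S$ and, for $i\in S$, satisfies

$$\dot b_i=e^{-b_i}\int H_i\,d(\mu_0-\mu_1),\qquad\dot x_i=e^{-b_i}\int\tilde H_i\,d(\mu_0-\mu_1).$$

Along it, $\sum_ie^{b_i}p(x_i)$ has constant derivative $\int p\,d(\mu_0-\mu_1)$ whenever $\deg p\le2d$. Thus the time-one map $\psi$ satisfies $\Psi_1\circ\psi=\Psi_0$.

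We have $\partial\dot b_i/\partial b_i=-\dot b_i$ and

$$\partial\tilde H_i(y)/\partial x_i=-(1+2\sigma_i(y-x_i))p_i(y)^2.$$

By (14), each component of the vector field, and also its divergence, is at most $\tau=Cn^2\eta^{-1}e^{-d^{1/4}}$ in absolute value. So $\psi$ is defined and injective on the original cube, moves each coordinate by at most $\tau$, and has Jacobian at least $e^{-\tau}$. It maps all but a fraction $4n\tau/\delta$ of that cube into the cube. The images of the uniform law under $\Psi_0$ and $\Psi_1$ are consequently within $\tau+4n\tau/\delta=o(1)$ of each other, uniformly in the cube and in $\mu_0,\mu_1$. ∎

For the rest of this section let $n=\lfloor cd+t\sqrt d\rfloor$, with $t$ fixed. The compensated counting process of the $\Gamma_i$ varies by $o_{\mathbb P}(\sqrt d)$ within distance $O(\sqrt d)$ of $cd$, and $Z_d$ is tight. Hence

$$\begin{aligned}\Gamma_n&=cd+\sqrt d\,(t-\theta_d)+o_{\mathbb P}(\sqrt d),\\ \max_\Xi(du+\sqrt dZ_d)&=cd+\sqrt d\max_{\Xi_0}Z_d+o_{\mathbb P}(\sqrt d).\end{aligned}\tag{15}$$

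**Theorem 1.** *Under (2), $\limsup D_d(n)\le\mathbb P(T\ge t)$.*

*Proof.* Take $h=h_+$ and $S=S(h)$ from Lemma 3. Outside an event of probability $\epsilon+o(1)$, the bounds (10)–(12) hold, and (15) gives

$$\max h-\Gamma_n\le\sqrt d\,(T_d-t+2\epsilon).$$

If also $T_d<t-6\epsilon$, then $S\subset\{1,\dots,n\}$ and $M\log(R_n\max\Omega_S)\le L-3\epsilon\sqrt d$. By (12),

$$a_i\Omega_S(X_i)\ge e^{\epsilon\sqrt d/M}\max\Omega_S\qquad(i\in S),$$

so $(b,X)$ is good. Lemma 4 gives $\limsup D_d(n)\le\mathbb P(T\ge t-6\epsilon)+\epsilon$. Now let $\epsilon\downarrow0$. ∎

For the matching lower bound we show that the moments reveal an atom of a suitably chosen $P_0$.

**Theorem 2.** *Under (2), $\liminf D_d(n)\ge\mathbb P(T>t)$.*

*Proof.* Say that a measure $\mu$ *marks* the point $y$ if some real polynomial $p$ of degree at most $d-2$ satisfies

$$\int(x-y)^2p(x)^2\,d\mu<\eta^6\int p(x)^2\,d\mu.\tag{16}$$

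This is an open condition on $(m(\mu),y)$. If $\mu$ has infinite support, its $d$-point Gauss quadrature rule has positive weights and is exact up to degree $2d-1$. Applying the rule to (16) shows that $y$ is within $\eta^3$ of a node. Thus the points marked by $P$ have Lebesgue measure at most $2d\eta^3$.

Fix $\epsilon>0$. By tightness, choose distinct $y_1,\dots,y_J\in\Xi_0$, independent of $d$, such that

$$\max_jZ_d(y_j)\ge\max_{\Xi_0}Z_d-\epsilon$$

with probability at least $1-\epsilon$. If $y_j'$ is drawn uniformly from $\Xi\cap[y_j-\eta^2,y_j+\eta^2]$, independently of $P$, the probability that $P$ marks some $y_j'$ is at most $2Jd\eta=o(1)$. Fix deterministic $y_j'$ for which this bound holds, and let $P_0=J^{-1}\sum_j\delta_{y_j'}$.

Take $h=h_-$ and $S=S(h)$. Outside an event of probability $2\epsilon+o(1)$, the bounds (10)–(12) hold, no $X_i$ with $i\le2cd$ is within $2\eta$ of any $y_j$, and by (15) some $j$ satisfies

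$$h(y_j)-\Gamma_n\ge\sqrt d\,(T_d-t-3\epsilon).$$

Suppose also that $T_d>t+7\epsilon$. Then $M\log(R_n\Omega_S(y_j))\ge L+3\epsilon\sqrt d$. The polynomial

$$p(x)=\prod_{i\in S}(x-X_i)\prod_{k\ne j}(x-y_k')$$

has degree at most $d-2$ for large $d$. Since $d\eta\to0$, we have $p(y_j')^2\ge c_1\Omega_S(y_j)$, with $c_1>0$ independent of $d$. Therefore

$$\int p^2\,dP_n\ge c_1J^{-1}e^{(L+3\epsilon\sqrt d)/M}.$$

On the other hand, $(x-y_j')p(x)$ vanishes on the support of $P_0$ and at the atoms indexed by $S$. So (12) gives

$$\int(x-y_j')^2p^2\,dP_n\le4^Jn\,e^{(L+2\epsilon\sqrt d)/M}.$$

For large $d$, it follows that $P_n$ marks $y_j'$. Comparing the probabilities that $P_n$ and $P$ mark some $y_j'$, we obtain

$$\liminf D_d(n)\ge\mathbb P(T>t+7\epsilon)-2\epsilon.$$

Now let $\epsilon\downarrow0$. ∎

The two bounds combine into the main result.

**Theorem 3.** *Let $Q$ be a probability measure on $[-1,1]$ whose density satisfies (2), and let $c$ and $T$ be given by (3) and (9). Then $T$ has a continuous distribution, and*

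$$D_d(\lfloor cd+t\sqrt d\rfloor)\to\mathbb P(T>t)\qquad\text{for every }t\in\mathbb R.$$

*We have $c>1$ unless $Q$ is the arcsine law. In that case $c=1$ and*

$$T=\sqrt2\,\max_{0\le\varphi\le\pi}\ \sum_{k\ge1}\frac{2M}{2M+k}\,\xi_k\cos k\varphi,\tag{17}$$

*where the $\xi_k$ are independent standard normal variables and the sum is taken in its continuous version.*

*Proof.* In view of Lemma 1 and Theorems 1 and 2, it remains to prove (17) and the continuity. If $c>1$, then $\theta-\nu$ is normal with variance $c-1$ and is independent of $(\nu,F)$. Hence $T$ has a density.

If $c=1$, then $Q=\lambda$, $\Xi_0=\Xi$ and $\theta=\nu$. Write $x=\cos\varphi$ and $y=\cos\chi$, and use the expansion

$$\log|x-y|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\varphi\cos k\chi.$$

It shows that $K$ multiplies $\cos k\varphi$ by $-2M/k$. It also shows that the $k$th cosine coefficient of $F$ is $2\sqrt2M\xi_k/k$, where $\xi_k=-\sqrt2\int_{s\le1}\cos k\chi\,dW$. Since $\theta+Z$ has $\lambda$-mean zero, solving (8) coefficient by coefficient gives (17).

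Given $\xi_2,\xi_3,\dots$, the variable $T$ is a convex function of $\xi_1$. It equals $t$ on a set of positive measure only if it does so on an interval. For $\xi_1$ in the interior of that interval the maximum must be attained where $\cos\varphi=0$, so that $t=\theta+Z(0)$. This has probability zero, because $\theta+Z(0)$ is a non-degenerate normal variable. ∎

The variable in (17) is a.s. positive, so $D_d(d)\to1$ even in the arcsine case. For an example with $c>1$, take

$$q(y)=\frac{(M+2)\sqrt{1-y^2}}{\pi(1+M(M+2)y^2)},\qquad u(x)=\frac2{M+2}+2Mx^2.$$

Here $uq$ is the semicircle density, whose logarithmic potential on $\Xi$ is $x^2$ plus a constant. Hence (3) holds and $c=2(M+1)^2/(M+2)$.

## 4. The choice of initial measure

The profile in Theorem 3 is that of the worst start, and we do not determine it for each individual $P_0$. To first order, however, the start is immaterial when $Q$ has full support.

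**Theorem 4.** *Assume (2), and let $0<c'<\max\{u(x):x\in\operatorname{supp}Q\}$. Then*

$$\inf_{P_0}D_d(\lfloor c'd\rfloor,P_0)\to1.$$

*In particular, if $\operatorname{supp}Q=[-1,1]$, there is a cutoff at $cd$ from every sequence of initial measures.*

*Proof.* Choose $0<\rho<1$ and $\zeta>0$ such that $\rho u\ge c'+2\zeta$ on a set $I_0$ with $Q(I_0)>0$. Put

$$\epsilon=\gamma\zeta/40,\qquad r=e^{-\zeta d/(3M)},\qquad h=\rho du,\qquad S=S(h),\qquad L=-\rho d\kappa.$$

Together with (11), the following statements about $P$ hold with probability tending to one, uniformly in $P_0$.

(a) $|S|<d$ and $\|\Phi_h-h-L\|_\infty\le d^{2/3}$. This follows from Lemma 2(i).

(b) Some index $k$ has $X_k\in I_0$ and $(c'+2\epsilon)d\le\Gamma_k\le(c'+3\epsilon)d$. In particular $k\in S$.

(c) $P_0([X_i-r,X_i+r])\le r^{\gamma/2}$ for all $i\le2cd$. Indeed, by (6) each of these masses has mean at most $Cr^\gamma$.

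Let $p(x)=\prod_{i\in S\setminus\{k\}}(x-X_i)$ and $V=w_kp(X_k)^2$. By (a), (b) and (11),

$$M\log V\ge L+(2\zeta-3\epsilon)d-o(d),\qquad M\log\sum_{i\notin S}w_i\Omega_S(X_i)\le L+o(d).$$

In the sum, the terms with $i>2cd$ are bounded together by $R_{\lfloor2cd\rfloor}\max\Omega_S$. Since $p^2\le\Omega_S/\eta^2$ and $(x-X_k)^2p^2\le\Omega_S$, we get

$$\int p^2\,dP=(1+o(1))V,\qquad\int(x-X_k)^2p^2\,dP\le Ve^{-\zeta d/M}.$$

The same relations hold for any probability measure $\mu$ with $m(\mu)=m(P)$. With $I=[X_k-r,X_k+r]$, Chebyshev's inequality gives $\int_Ip^2\,d\mu=(1+o(1))V$. On $I$ we have $p^2=(1+o(1))p(X_k)^2$, because $dr/\eta\to0$. Thus $\mu(I)=(1+o(1))w_k$, and so

$$e^{-(c'+4\epsilon)d/M}<\mu(I)<e^{-(c'+\epsilon)d/M}.\tag{18}$$

Now let $n=\lfloor c'd\rfloor$, and let $P_n$ be built as in (5) from a second Poisson process, which also satisfies (11). If $I$ contains one of its $n$ new atoms, then $P_n(I)>e^{-(c'+\epsilon)d/M}$. Otherwise (c) gives

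$$P_n(I)\le e^{-(c'-\epsilon)d/M}r^{\gamma/2}<e^{-(c'+4\epsilon)d/M}.$$

In both cases (18) fails, so $m(P_n)\ne m(P)$.

Any coupling of the two moment vectors extends to a coupling of the two Poisson processes. The vectors therefore agree with probability $o(1)$ under every coupling, uniformly in $P_0$. This proves the first assertion, and Theorem 3 then gives the second. ∎

## 5. Arbitrary families of functionals

Other functionals can converge much faster than the moments, but only to a limited extent. Let $\Xi$ and $\alpha$ now be general. Consider a finite or infinite sequence $g=(g_1,g_2,\dots)$ such that $\int\log(1+|g_j|)\,d\alpha<\infty$ for each $j$, and such that $1,g_1,g_2,\dots$ are linearly independent modulo $\alpha$-null sets. Put $G_n=\int g\,dP_n$ and $\Pi_g=\Lambda[\int g\,dP]$, and let

$$\beta(n)=\int\big\|\Lambda[G_n\mid G_0=x]-\Pi_g\big\|\,\Pi_g(dx).$$

**Theorem 5.** *Fix $M$ and $0<\epsilon<1$.*

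(i) *If $g$ has $d$ coordinates and $n\le(1-\epsilon)\frac M2\log d$, then $\beta(n)\ge\frac12-o(1)$ as $d\to\infty$, uniformly in $Q$ and $g$.*

(ii) *If $\alpha$ is diffuse, there are bounded $g$ with $d$ coordinates for which $\beta(n)\to0$ when $n\ge(1+\epsilon)\frac M2\log d$.*

(iii) *If $g$ is infinite, then $\beta(n)\ge\frac12$ for all $n$, and $\{G_n\}$ is not Harris ergodic on any absorbing set.*

*Proof.* Let $g$ have $d\ge2$ coordinates. Almost surely there is a first $k$ for which $g(X_1),\dots,g(X_k)$ affinely span $\mathbb R^d$. Given all the $X_i$, $R_k$ and the later $Y_i$, the weights $w_1,\dots,w_k$ have a density on their simplex. Hence $\Pi_g$ has a density $f$.

Let $(z,a)$ and $(z',a')$ be independent and uniform under the graph of $f$. Take $X\sim Q$ independently, and put $v=z'-g(X)$. Given $(a,a',X)$, the point $z$ is uniform on $A=\{f>a\}$, and $v$ is independently uniform on a translate $B$ of $\{f>a'\}$. With probability at least $\frac12$, the volumes satisfy $|B|\ge|A|$.

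By Riesz's rearrangement inequality [6], for each $s\ne0$ the integral $\iint1_A(z)1_B(v)1_A(z+sv)\,dz\,dv$ does not decrease when $A$ and $B$ are replaced by centred balls of the same volumes. For balls of radii $r\le r'$, the mean length of $\{s:z+sv\in A\}$ is

$$4\,\mathbb E|z_1|\ \mathbb E|v|^{-1}\le\frac{4r}{\sqrt{d+2}}\cdot\frac d{(d-1)r'}\le\frac8{\sqrt d}.$$

For $\delta>0$, let $A_v$ be the set of $x$ for which $\{s:f(x+sv)\ge f(x)\}$ has length at most $\delta$. Markov's inequality now gives $\mathbb E\,\Pi_g(A_v)\ge\frac12-8/(\delta\sqrt d)$.

For every $x$, the set $\{s:x+sv\in A_v\}$ has length at most $\delta$. Indeed, it is covered by an increasing sequence of superlevel sets of $s\mapsto f(x+sv)$, each of length at most $\delta$.

Start the chain at $G_0=g(X)+Yv$, with $Y\sim\mathrm{Beta}(M,1)$ independent of the rest. This point has law $\Pi_g$. By (5), given everything except $Y$, the event $G_n\in A_v$ confines $Y$ to a set of length at most $\delta/R_n$. With $\phi(s)=\min(1,Ms+s^M)$ we conclude that

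$$\beta(n)\ge\mathbb E\,\Pi_g(A_v)-\mathbb P(G_n\in A_v)\ge\frac12-\frac8{\delta\sqrt d}-\mathbb E\,\phi(\delta/R_n).\tag{19}$$

Since $R_n=e^{-\Gamma_n/M}$, the choice $\delta=d^{-1/2+\epsilon/4}$ proves (i).

For (ii), choose $g$ so that $g(X)$ is uniform on the unit ball. Translating this law by a vector of length $s$ changes it by at most $Cs\sqrt d$ in total variation. Conditioning on everything in (5) except $X_1$ gives

$$\beta(n)\le\mathbb E\min(1,C\sqrt d\,R_n/w_1),$$

which tends to zero.

For (iii), apply (19) to the first $d$ coordinates, then let $d\to\infty$ and $\delta\downarrow0$. This gives $\beta(n)\ge\frac12$. By (5), $G_n$ converges weakly to $\Pi_g$ from every start. Harris ergodicity on an absorbing set would thus make $\Pi_g$ the invariant law on that set and force $\beta(n)\to0$, a contradiction. ∎

Taking the $g_j$ in (iii) to be indicators of disjoint sets of positive mass shows that $\{P_n\}$ fails to be Harris ergodic whenever $\alpha$ has infinite support. This extends Theorem 5 of [3] to purely atomic parameters with infinitely many atoms.
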